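# On Learning the Graph of a High-Dimensional Time Series From Fourier Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the conditional independence graph of a $p$-dimensional stationary Gaussian time series after all Fourier phases have been lost, so that only the $p$ individual periodograms remain. We show that their random fluctuations determine the graph, and we characterize the record length required. For a well-conditioned spectrum, maximum degree $D$ and minimum edge strength $\kappa$, it is $\kappa^{-4}(1+D/\ell)^{\Theta(\ell)}\ln p$ up to a constant factor, where $\ell=\ln(1/\kappa)$. A polynomial-time algorithm attains this bound without an incoherence condition, and a converse holds for all estimators. The optimal order is thus $\kappa^{-4}\ln p$ for bounded degree, while for growing degree a quasi-polynomial cost is unavoidable. In a regime of growing degree we also find the exact constant in the exponent. The guarantee for the algorithm extends to a class of non-Gaussian linear processes.

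## I. Introduction

Let $\mathbf x(t)\in\mathbb R^p$ be a zero-mean stationary Gaussian time series with power spectral density (PSD) matrix $\mathbf S(f)$. Its conditional independence graph (CIG) $\mathcal G=(V,\mathcal E)$, $V=\{1,\dots,p\}$, joins two component series when they remain dependent given all the others. Equivalently, $\{i,j\}\in\mathcal E$ if and only if $[\mathbf S^{-1}(f)]_{ij}$ is not identically zero [2], [3].

Tugnait [1] estimates this graph from the discrete Fourier transform (DFT) of the data, which is a sufficient statistic. He views the DFT as an invertible form of feature extraction, and leaves open how reductions that discard information apply to graph learning. His examples are low-rank projections and learned features. We answer this question for another basic reduction, the DFT magnitude of each channel.

Magnitudes are all that is available from sensors that report only power spectra, or whose phase responses are unknown. They are also what survives when each channel is phase-randomized to produce surrogate data [4]. The individual power spectra place no constraint on the graph, so the problem may appear hopeless. We show that the graph can nevertheless be recovered exactly, even when $p$ is exponential in the sample size $n$.

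### A. Related Work

Frequency-domain methods for high-dimensional CIGs start from estimated cross-spectra [1], [5]–[8], and the time-domain method of [9] starts from cross-covariances. The sketches of [10] compress the covariance matrix but combine channels coherently. None of these inputs can be computed from individual periodograms. Lower bounds for complete data appear in [11]. For complete, independent and identically distributed (i.i.d.) data, $O(D\kappa^{-2}\ln p)$ samples suffice [12].

That intensity correlations reveal squared coherence is the principle of intensity interferometry [13], and triple correlations carry some phase information [14]. More generally, the joint law of squared Gaussian magnitudes is determined by the principal minors of the covariance [15]. Partial correlations of power envelopes are used to build brain networks [16]. They do not identify the CIG in general (Sec. VI).

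The closest mathematical work concerns recovery of a symmetric matrix from its principal minors [17] and learning of determinantal point processes [18]. The sample size in [18] is exponential in the length of the cycles needed to span the cycle space. Its lower bound changes one sign on a cycle, an idea we borrow. Our target is the support of the *inverse* matrix, and our bounds do not depend on cycle lengths.

We also use entropy rates as graph scores [19], greedy selection with replacement steps [20], [21], and Chebyshev approximation of log-determinants [22]. We know of no earlier recovery guarantee or lower bound for CIG learning from Fourier magnitudes.

### B. Our Contributions

(i) We give a polynomial-time algorithm that recovers the CIG from the individual periodograms (Theorem 1). The analysis is for the actual finite record. It treats neither the DFT values as independent nor the PSD as piecewise constant.

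(ii) We prove a converse of the same form (Theorem 2). It shows that losing the phases changes a polynomial sample complexity into a quasi-polynomial one.

(iii) We determine the exact exponent, as a function of the condition number, in a regime of growing degree (Theorem 3).

(iv) We extend the recovery guarantee to non-Gaussian linear processes (Theorem 4).

### C. Outline and Notation

Sec. II formulates the problem. Secs. III and IV describe the estimator, Sec. V states the main results, and Sec. VI gives an example. Proofs are in the appendices.

We write $\iota=\sqrt{-1}$, and $\operatorname{Log}$ for the principal logarithm. The superscripts $\top$ and $H$ denote transpose and conjugate transpose, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf e_i$ is a coordinate vector. For $A\subseteq V$, $|A|$ is its size and $\mathbf S_A$ is the corresponding principal submatrix. The proper complex Gaussian law is denoted by $\mathcal N_c$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$ in (A3) below and may change between occurrences.

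## II. Background and Problem Formulation

### A. Model

Let $\mathbf R(\tau)=\mathbb E\{\mathbf x(t+\tau)\mathbf x^\top(t)\}$, $\mathbf S(f)=\sum_\tau\mathbf R(\tau)e^{-\iota2\pi f\tau}$ and $\boldsymbol\Phi(f)=\mathbf S^{-1}(f)$. The partial coherence is $\rho_{ij}=-\Phi_{ij}/\sqrt{\Phi_{ii}\Phi_{jj}}$, and $N_i$ is the neighborhood of node $i$. Assume:

- **(A1)** $\sum_\tau|\tau|\,|R_{ij}(\tau)|\le\mu$ for all $i,j$.
- **(A2)** $|N_i|\le D$ for all $i$, and $\int_0^1|\rho_{ij}(f)|^2df\ge\kappa^2$ for every edge.
- **(A3)** $\beta^{-1}\mathbf I\preceq\mathbf S(f)\preceq\mathbf I$ for all $f$, where $\beta>1$.

The upper bound in (A3) is a choice of units. Since $\sum_{j\ne i}|\rho_{ij}|^2\le[\boldsymbol\Phi^2]_{ii}/\Phi_{ii}\le\beta$, no degree can exceed $\beta\kappa^{-2}$. We therefore take $1\le D\le\beta\kappa^{-2}$ throughout, along with $p\ge2$ and $\kappa\le1/e$. Define

$$\ell=\ln\frac1\kappa,\qquad \Psi=\ell\ln\Big(1+\frac D\ell\Big),\qquad \zeta=\frac{\sqrt\beta-1}{\sqrt\beta+1}.\tag{1}$$

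The function $\Psi$ increases with $\ell$, and $\ln(1+D)\le\Psi\le D$.

### B. Phaseless Data

With $f_m=m/n$, the DFT and the periodogram of channel $i$ are

$$d_i(f_m)=\frac1{\sqrt n}\sum_{t=0}^{n-1}x_i(t)e^{-\iota2\pi f_mt},\qquad P_i(f_m)=|d_i(f_m)|^2 .$$

As in [1], we use the frequencies $1\le m\le N:=\lceil n/2\rceil-1$. A *phaseless estimator* is a possibly randomized function of $\{P_i(f_m): i\in V,\ 1\le m\le N\}$. Let $n^*$ be the least $n$ for which some phaseless estimator outputs $\mathcal E$ with probability at least $1/2$ for every Gaussian process satisfying (A1)–(A3).

### C. Entropy Rates

For $A\subseteq V$ and $i\notin A$, put

$$H(A)=\int_0^1\ln\det\mathbf S_A(f)\,df,\qquad H(i|A)=H(A\cup\{i\})-H(A),$$

with $H(\emptyset)=0$. Up to normalization, $H(A)$ is the entropy rate of the channels in $A$. The following lemma is proved in Appendix A.

*Lemma 1.* Fix $i$, and for $A\subseteq V\setminus\{i\}$ let $G(A)=H(i|A)-H(i|V\setminus\{i\})$.

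(a) If $N_i\subseteq A$, then $G(A)=0$. Otherwise $\kappa^2\le G(A)\le\ln\beta$.

(b) $\sum_{j\in N_i\setminus A}[G(A)-G(A\cup\{j\})]\ge\beta^{-2}G(A)$.

(c) $\sum_{j\in A\setminus N_i}[G(A\setminus\{j\})-G(A)]\le\beta^2G(A)$. $\bullet$

## III. Entropy Rates From Total Power

If $\mathbf z\sim\mathcal N_c(\mathbf 0,\boldsymbol\Sigma)$, diagonalizing $\boldsymbol\Sigma$ gives

$$\mathbb E\,e^{-s\|\mathbf z\|^2}=1/\det(\mathbf I+s\boldsymbol\Sigma),\qquad \operatorname{Re}s\ge0.\tag{2}$$

The law of the total power of a set of channels therefore determines the determinant we need. That determinant appears as $s\to\infty$, where (2) cannot be estimated with small relative error. We extrapolate from small complex values of $s$ instead.

### A. Extrapolation

Set

$$k=D+\lceil2\beta^4D\rceil+1,\qquad \epsilon=\frac{\kappa^2}{80\beta^2D},\qquad L=\min\Big\{k,\Big\lceil\frac{\ln(4k\beta/\epsilon)}{\ln(1/\zeta)}\Big\rceil\Big\},\tag{3}$$

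$$h=\frac1k+\frac{\iota}{\sqrt{kL}},\qquad J=2kL,\qquad s_l=\frac{lh}{2k}\quad(0\le l\le J).$$

Note that $s_{2kj}=jh$, and that

$$|s_l|^2\le2\operatorname{Re}s_l\le2.\tag{4}$$

For $1\le a\le k$ we define a function $F_a$ of $\mathbf v\in\mathbb C^J$, with the convention $v_0=1$.

*Case $L<k$.* Let $\mathcal T_L$ be the Chebyshev polynomial of degree $L$, and put

$$Q(\lambda)=\frac{\mathcal T_L\big(\frac{\beta+1-2\beta\lambda}{\beta-1}\big)}{\mathcal T_L\big(\frac{\beta+1}{\beta-1}\big)},\qquad c_j=\frac{Q(-1/(jh))}{\prod_{1\le l\le L,\ l\ne j}(1-l/j)},$$

$$F_a(\mathbf v)=\operatorname{Re}\sum_{j=1}^Lc_j\Big[\sum_{l=1}^{2kj}\operatorname{Log}\frac{v_{l-1}}{v_l}-a\operatorname{Log}(1+jh)\Big].\tag{5}$$

The inner sum is an unwrapped logarithm of $1/v_{2kj}$.

*Case $L=k$.* Put

$$F_a(\mathbf v)=\ln|W(\mathbf v)|,\qquad W(\mathbf v)=\frac1{a!\,h^a}\sum_{j=0}^a\binom aj\frac{(-1)^{a-j}}{v_{2kj}}.\tag{6}$$

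In both cases let

$$\Gamma_0=k\beta+\big(6e\beta\sqrt{k/L}\big)^L,\qquad \varrho=\tfrac14(e^6\beta)^{-L},\qquad \Gamma=\frac{4\Gamma_0}{\varrho^2}\le C^Lk\,(k/L)^{L/2}.\tag{7}$$

Let $\bar F_a$ be $F_a$ clipped to $[-2\Gamma_0,2\Gamma_0]$, and set it to zero where $F_a$ is undefined.

*Lemma 2.* Let $\boldsymbol\Sigma$ be Hermitian of order $a\le k$ with eigenvalues in $[1/\beta,1]$, and let $\psi_l=1/\det(\mathbf I+s_l\boldsymbol\Sigma)$. There is a real-linear functional $\mathcal L$ of norm at most $\Gamma$ such that, for all $\mathbf v\in\mathbb C^J$,

$$\big|\bar F_a(\mathbf v)-\ln\det\boldsymbol\Sigma-\mathcal L(\mathbf v-\boldsymbol\psi)\big|\le\frac\epsilon2+\Gamma\|\mathbf v-\boldsymbol\psi\|^2.\quad\bullet$$

### B. Pooling Across Frequencies

Following [1], we form $M$ bands of $K$ consecutive frequencies. Here $K=\lceil32\Gamma J/\epsilon\rceil$ and $M=\lfloor N/K\rfloor$. For $1\le|A|\le k$, define

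$$\hat\psi_{b,l}=\frac1K\sum_{m=(b-1)K+1}^{bK}\exp\Big(-s_l\sum_{i\in A}P_i(f_m)\Big),\qquad \hat H(A)=\frac1M\sum_{b=1}^M\bar F_{|A|}(\hat{\boldsymbol\psi}_b),\tag{8}$$

and set $\hat H(\emptyset)=0$. A single band need not give an accurate estimate, because the linear terms in Lemma 2 average out over the bands.

*Lemma 3.* Assume (A1) and (A3), and let $0<\delta<1$. If

$$n\ge C^Lk^9(k/L)^L\,\kappa^{-4}\big(\mu+\ln(p/\delta)\big),\tag{9}$$

then with probability at least $1-\delta$, $|\hat H(A)-H(A)|\le\epsilon$ for all $A$ with $|A|\le k$. $\bullet$

Lemmas 2 and 3 are proved in Appendix B.

## IV. Optimization via Exchange Search

Write $\hat H(i|A)=\hat H(A\cup\{i\})-\hat H(A)$. The cost of estimating $H(A)$ grows quickly with $|A|$, so the search keeps all sets of size $O(D)$. For each node $i$:

1. If $p<k$, set $A=V\setminus\{i\}$ and go to step 3. Otherwise set $A=\emptyset$.
2. Repeat the following $T=\lceil2\beta^2D\ln(2\beta/\kappa^2)\rceil$ times.
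   - Add to $A$ a node $j\notin A\cup\{i\}$ that minimizes $\hat H(i|A\cup\{j\})$.
   - If now $|A|=k-1$, remove a node $j\in A$ that minimizes $\hat H(i|A\setminus\{j\})$.
3. Put $\{i,j\}$ in $\hat{\mathcal E}$ for every $j\in A$ with $\hat H(i|A\setminus\{j\})-\hat H(i|A)>\kappa^2/2$.

There are $O(p^2T)$ evaluations of (8), each of cost $O(nk^2)$. For fixed $\beta$, the total is $O(p^2nD^3\ell)$ arithmetic operations and elementary function evaluations.

## V. Consistency and Sample Complexity

Theorems 1 and 4 are proved in Appendix C, and Theorems 2 and 3 in Appendix D.

*Theorem 1 (Recovery).* Assume (A1)–(A3), and let $0<\delta<1$. There is $C=C(\beta)$ such that if

$$n\ge\Big(1+\frac D\ell\Big)^{C\ell}\ \frac{\mu+\ln(p/\delta)}{\kappa^4},\tag{10}$$

then the phaseless estimator of Sec. IV satisfies $\hat{\mathcal E}=\mathcal E$ with probability at least $1-\delta$. $\bullet$

*Theorem 2 (Converse).* For every $\beta>1$ there are $c,\kappa_0>0$ with the following property. Suppose $\kappa\le\kappa_0$, $D+1\le\sqrt p$ and

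$$n\le c\,\Big(1+\frac D\ell\Big)^{c\ell}\ \frac{\ln p}{\kappa^4}.\tag{11}$$

Then for every phaseless estimator there is an i.i.d. Gaussian process satisfying (A1)–(A3) for which $\mathbb P(\hat{\mathcal E}=\mathcal E)\le\exp(-p^{1/4}/8)$. $\bullet$

*Theorem 3 (Exact exponent).* Fix $\beta>1$ and $\mu\ge0$. Let $D\to\infty$ with $\ln D=o(\ell)$, $\ln\ell=o(\ln D)$ and $D+1\le\sqrt p$. Then

$$\ln\frac{n^*}{\ln p}=(2+o(1))\,\frac{\ln D\,\ln(1/\kappa)}{\ln\frac{\sqrt\beta+1}{\sqrt\beta-1}}.\quad\bullet$$

Although (2) is a Gaussian identity, it is applied to DFT values, which are nearly Gaussian for many other processes. In the next result $\mathcal E$ is the off-diagonal support of $\mathbf S^{-1}$, that is, the partial correlation graph of [3].

*Theorem 4 (Non-Gaussian processes).* Let $\mathbf x(t)=\sum_\tau\mathbf B_\tau\boldsymbol\nu(t-\tau)$ satisfy (A1)–(A3), where the variables $\nu_j(t)$ are independent with mean zero and variance one. Suppose that, for some $\chi\ge1$, $\sum_\tau|[\mathbf B_\tau]_{ij}|\le\chi$ for all $i,j$, and that the law of each $\nu_j(t)$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(\phi^2)\le2\chi^2\mathbb E(\phi')^2$. Then Theorem 1 holds with $K=\lceil32\chi^2\Gamma J/\epsilon\rceil$ and $C=C(\beta,\chi)$. $\bullet$

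*Remark 1.* For fixed $\beta$ and $\mu$, small $\kappa$ and large $p$, Theorems 1 and 2 give the following.

| Regime | Order of $n^*$ |
|---|---|
| $D$ fixed | $\kappa^{-4}\ln p$ |
| $\kappa\le e^{-D}$ | $e^{\Theta(D)}\kappa^{-4}\ln p$ |
| $\kappa=D^{-a}$, fixed $a\ge1/2$ | $D^{\Theta(\ln D)}\ln p$ |

With phases, the processes in Theorem 2 need only $O(D\kappa^{-2}\ln p)$ samples [12]. The last row is therefore a superpolynomial separation. For fixed $D$ and $\kappa$, on the other hand, exact recovery from magnitudes is possible with $p=e^{\Omega(n)}$. By comparison, the Frobenius-norm guarantee of [1] uses the full DFT and requires $p=o(n)$. $\Box$

*Remark 2.* Theorem 1 is unaffected if each $d_i(f_m)$ is multiplied by an arbitrary factor of modulus one. In particular, the CIG of the original series can be reconstructed from one surrogate whose channels were phase-randomized independently. It can also be reconstructed from the $p$ sample autocovariance sequences, since these determine the periodograms. $\Box$

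*Remark 3.* The algorithm takes $D$, $\kappa$ and $\beta$ as inputs. Its constants are large, and we make no claim about practical record lengths. The converse concerns periodograms on the DFT grid and does not cover oversampled periodograms. $\Box$

## VI. An Example

Let $\mathbf C_\pm$ be the adjacency matrix of the cycle $1,2,3,4$, with weight $\pm1$ on the edge $\{4,1\}$. Let $\mathbf x(t)$ be i.i.d. with covariance proportional to $\boldsymbol\Sigma_\pm=\mathbf I+\frac14\mathbf C_\pm$. Since $\mathbf C_+^3=4\mathbf C_+$ and $\mathbf C_-^2=2\mathbf I$,

$$\boldsymbol\Sigma_+^{-1}=\mathbf I-\tfrac13\mathbf C_++\tfrac1{12}\mathbf C_+^2,\qquad \boldsymbol\Sigma_-^{-1}=\tfrac87\big(\mathbf I-\tfrac14\mathbf C_-\big).$$

The first CIG is complete and the second is a four-cycle.

On any three channels, the two models differ only by sign changes of individual channels. The periodograms of any three channels thus have the same joint law under both. All correlations between channel powers agree, and hence so do all partial correlations between them. The total power of the four channels does distinguish the models, because

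$$\det(\mathbf I+s\boldsymbol\Sigma_-)-\det(\mathbf I+s\boldsymbol\Sigma_+)=s^4/64 .$$

The converse lengthens this cycle and replaces all but one of its nodes by groups of $w$ nodes. Grouping weakens each edge by a factor of order at most $w$. It reduces the information in the magnitudes by a factor of order $w$ *for each group*.

## VII. Conclusions

The CIG of a high-dimensional time series can be learned in polynomial time from the periodograms of its individual channels. For bounded degree, the optimal sample size is of order $\kappa^{-4}\ln p$. In general there is a further factor $(1+D/\ell)^{\Theta(\ell)}$, which no estimator can avoid. The exponents in Theorem 3 match because the same number $\zeta$ governs Chebyshev approximation and the decay of inverses of banded matrices, a connection familiar from [23].

## Appendix A: Proof of Lemma 1

Fix $f$. Let $\mathbf u_A$ minimize $\mathbf u^H\mathbf S\mathbf u$ over vectors supported on $A\cup\{i\}$ with $u_i=1$. The minimum is

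$$\sigma_A^2=\det\mathbf S_{A\cup\{i\}}/\det\mathbf S_A\in[1/\beta,1].$$

For $A=V\setminus\{i\}$, the minimizer is $\mathbf u_*=\boldsymbol\Phi\mathbf e_i/\Phi_{ii}$ and the minimum is $\sigma_*^2=1/\Phi_{ii}$. Thus $G(A)=\int_0^1\ln(\sigma_A^2/\sigma_*^2)\,df\le\ln\beta$.

Since $\mathbf u_*$ is supported on $N_i\cup\{i\}$, we have $G(A)=0$ when $N_i\subseteq A$. If $j\in N_i\setminus A$, then

$$\sigma_A^2\ge\sigma^2_{V\setminus\{i,j\}}=\sigma_*^2/(1-|\rho_{ij}|^2).$$

Together with $-\ln(1-y)\ge y$ and (A2), this proves (a).

Put $\mathbf y=\mathbf u_A-\mathbf u_*$, $\mathbf g=\mathbf S\mathbf u_A$ and $\Delta=\sigma_A^2-\sigma_*^2$. We have $y_i=0$, $\mathbf S\mathbf u_*=\sigma_*^2\mathbf e_i$, and $g_j=0$ for $j\in A$. Hence

$$\Delta=\mathbf y^H\mathbf S\mathbf y=\sum_{j\in N_i\setminus A}\bar y_jg_j,\qquad \|\mathbf y\|^2\le\beta\Delta .$$

By the Cauchy–Schwarz inequality, $\sum_{j\in N_i\setminus A}|g_j|^2\ge\Delta/\beta$.

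For $j\in N_i\setminus A$, the trial vector $\mathbf u_A-g_j\mathbf e_j$ gives $\sigma_A^2-\sigma^2_{A\cup\{j\}}\ge|g_j|^2$. These decreases sum to at least $\Delta/\beta$.

For $j\in A\setminus N_i$, the trial vector $\mathbf u_A-y_j\mathbf e_j$ gives $\sigma^2_{A\setminus\{j\}}-\sigma_A^2\le|y_j|^2$. These increases sum to at most $\beta\Delta$.

Finally, $x-x'\le\ln(x/x')\le\beta(x-x')$ whenever $1/\beta\le x'\le x\le1$. Applying this and integrating over $f$ gives (b) and (c). $\blacksquare$

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* For $0\le\lambda\le1$ we have $|1+s_l\lambda|^2\le(1+L/k)^2+L/k\le1+4L/k$. Hence $|\psi_l|\ge e^{-2L}$. On the ball $\mathcal B=\{\mathbf v:\|\mathbf v-\boldsymbol\psi\|\le\varrho\}$ it follows that $|v_l/\psi_l-1|\le1/2$, and so $|\operatorname{Log}(v_l/\psi_l)|\le\ln2$.

We establish two facts:

- **(F1)** $|F_a(\boldsymbol\psi)-\ln\det\boldsymbol\Sigma|\le\epsilon/2$.
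- **(F2)** On $\mathcal B$, $F_a(\mathbf v)-F_a(\boldsymbol\psi)=\operatorname{Re}\mathcal F(\mathbf v)$, where $\mathcal F$ is holomorphic, $\mathcal F(\boldsymbol\psi)=0$ and $|\mathcal F|\le\Gamma_0$.

*Case $L<k$.* Let $\Lambda(s)=\sum_\lambda\operatorname{Log}(1+s\lambda)$, summed over the eigenvalues of $\boldsymbol\Sigma$. For $\operatorname{Re}s\ge0$ we have $|\Lambda'(s)|\le k$, so $|\Lambda(s_l)-\Lambda(s_{l-1})|\le|h|/2<1$. Because $1+2\ln2<\pi$, the logarithms in (5) telescope on $\mathcal B$:

$$\sum_{l=1}^{2kj}\operatorname{Log}\frac{v_{l-1}}{v_l}=\Lambda(jh)-\operatorname{Log}\frac{v_{2kj}}{\psi_{2kj}}.\tag{12}$$

Since $Q(0)=1$ and $Q$ has degree $L$, partial fractions give

$$\frac1\lambda-\sum_{j=1}^L\frac{c_j\,jh}{1+jh\lambda}=\frac{Q(\lambda)}{\lambda\prod_{j=1}^L(1+jh\lambda)}.$$

The denominator in the definition of $Q$ equals $(\zeta^L+\zeta^{-L})/2$, so $|Q|\le2\zeta^L$ on $[1/\beta,1]$. Also $|1+jh\lambda|\ge1$ there. Integrating from $1$ to $\lambda\in[1/\beta,1]$ yields

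$$\Big|\ln\lambda-\sum_jc_j\big[\operatorname{Log}(1+jh\lambda)-\operatorname{Log}(1+jh)\big]\Big|\le2\zeta^L\ln\beta .$$

Summing over the eigenvalues and using (3) and (12) proves (F1).

The roots of $Q$ lie in $[1/\beta,1]$, so $|Q(-1/(jh))|\le(1+\beta/|jh|)^L\le(3\beta/|jh|)^L$. Moreover, $\prod_{l\ne j}|1-l/j|=j!\,(L-j)!/j^L$. Therefore

$$\sum_j|c_j|\le\frac{(6\beta/|h|)^L}{L!}\le\Big(\frac{6e\beta}{L|h|}\Big)^L\le\big(6e\beta\sqrt{k/L}\big)^L .$$

By (12), (F2) holds with $\mathcal F=-\sum_jc_j\operatorname{Log}(v_{2kj}/\psi_{2kj})$.

*Case $L=k$.* The polynomial $\det(\mathbf I+s\boldsymbol\Sigma)$ has degree $a$ and leading coefficient $\det\boldsymbol\Sigma$. Its $a$th finite difference gives $W(\boldsymbol\psi)=\det\boldsymbol\Sigma\ge\beta^{-k}$, which proves (F1).

The moduli of the coefficients in (6) sum to at most $(2k)^a/a!\le e^{2k}$. On $\mathcal B$ we have $|1/v_l-1/\psi_l|\le2e^{4k}\varrho$. Hence $|W(\mathbf v)/W(\boldsymbol\psi)-1|\le1/2$, and (F2) holds with $\mathcal F=\operatorname{Log}(W(\mathbf v)/W(\boldsymbol\psi))$.

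*Conclusion.* By (F1), $|F_a(\boldsymbol\psi)|\le k\beta\le\Gamma_0$, so no clipping occurs on $\mathcal B$. Let $\mathcal L$ be the real part of the differential of $\mathcal F$ at $\boldsymbol\psi$. The Schwarz lemma on complex lines through $\boldsymbol\psi$ gives $\|\mathcal L\|\le\Gamma_0/\varrho$. Applied to the remainder, which has a double zero and is bounded by $2\Gamma_0$, it also gives

$$|\bar F_a(\mathbf v)-F_a(\boldsymbol\psi)-\mathcal L(\mathbf v-\boldsymbol\psi)|\le2\Gamma_0\|\mathbf v-\boldsymbol\psi\|^2/\varrho^2\quad\text{on }\mathcal B.$$

Outside $\mathcal B$, the left side is at most $3\Gamma_0+\Gamma_0\|\mathbf v-\boldsymbol\psi\|/\varrho\le\Gamma\|\mathbf v-\boldsymbol\psi\|^2$. Adding (F1) completes the proof. $\blacksquare$

For Lemma 3 we use the Gaussian Poincaré and concentration inequalities [24, Theorems 3.20 and 5.6]. If $\mathbf Z$ is Gaussian with covariance at most $\mathbf I$, and $\phi$ is real-valued and 1-Lipschitz, then for $u>0$,

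$$\operatorname{Var}\phi(\mathbf Z)\le1,\qquad \mathbb P\{\phi(\mathbf Z)>\mathbb E\phi(\mathbf Z)+u\}\le e^{-u^2/2}.\tag{13}$$

*Proof of Lemma 3.* Condition (9) ensures $n\ge4K$, and hence $KM\ge n/2-K\ge n/4$. Fix $A$. Let $\mathbf Z_m\in\mathbb R^{2|A|}$ consist of the real and imaginary parts of $\sqrt2\,d_i(f_m)$, $i\in A$. The total power in (8) is $\|\mathbf Z_m\|^2/2$. Put $\tilde f_b=bK/n$, and let $\boldsymbol\psi_b$ and $\mathcal L_b$ be given by Lemma 2 for $\boldsymbol\Sigma=\mathbf S_A(\tilde f_b)$.

*Bias.* We have

$$\mathbb E\,d_i(f_m)\overline{d_j(f_m)}=\sum_{|\tau|<n}(1-|\tau|/n)R_{ij}(\tau)e^{-\iota2\pi f_m\tau},$$

which is within $\mu/n$ of $S_{ij}(f_m)$.

In $\mathbb E\,d_i(f_m)d_j(f_m)$, the coefficient of $R_{ij}(\tau)$ has modulus $n^{-1}|\sum_te^{-\iota4\pi f_mt}|$, where $t$ runs over $n-|\tau|$ consecutive integers. The sum over $n$ consecutive integers vanishes because $0<2m<n$. The coefficient is therefore at most $|\tau|/n$, and $|\mathbb E\,d_i(f_m)d_j(f_m)|\le\mu/n$.

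The covariance of $\mathbf Z_m$ is unitarily similar to that of $(d_i(f_m),\overline{d_i(f_m)})_{i\in A}$. Also, (A1) gives $\|\mathbf S_A(f)-\mathbf S_A(f')\|\le2\pi k\mu|f-f'|$. For $m$ in band $b$, Weyl's inequality thus places the eigenvalues of $\operatorname{Cov}\mathbf Z_m$ within $9k\mu K/n$ of those of $\mathbf S_A(\tilde f_b)$, each counted twice.

Now $\mathbb E\,e^{-s_l\|\mathbf Z_m\|^2/2}$ is the product of $(1+s_l\lambda)^{-1/2}$ over the eigenvalues $\lambda$ of $\operatorname{Cov}\mathbf Z_m$. Each factor has modulus at most one and is 1-Lipschitz in $\lambda\ge0$. Hence

$$|\mathbb E\hat\psi_{b,l}-\psi_{b,l}|\le\eta:=18k^2\mu K/n.\tag{14}$$

The function $\ln\det\mathbf S_A(f)$ is even, bounded in modulus by $k\ln\beta$, and $2\pi\beta k^2\mu$-Lipschitz. The bands cover $[0,1/2]$ except for an interval of length at most $K/n$. Therefore

$$\Big|\frac1M\sum_b\ln\det\mathbf S_A(\tilde f_b)-H(A)\Big|\le Ck^2(1+\mu)\frac Kn.\tag{15}$$

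*Fluctuations.* By (A3), the block Toeplitz covariance of the record is at most $\mathbf I$. The vector $\mathbf Z=(\mathbf Z_m)_{m\le N}$ lists coordinates of the record in an orthonormal system, so $\operatorname{Cov}\mathbf Z\preceq\mathbf I$.

By (4), the map $\mathbf z\mapsto e^{-s_l\|\mathbf z\|^2/2}$ has Lipschitz constant at most $|s_l|/\sqrt{e\operatorname{Re}s_l}\le1$. Each $\hat\psi_{b,l}$ is thus $K^{-1/2}$-Lipschitz in the variables of its own band. The whole array $(\hat{\boldsymbol\psi}_b)_{b\le M}$ is $\sqrt{J/K}$-Lipschitz in $\mathbf Z$.

Let $\boldsymbol\xi_b=\hat{\boldsymbol\psi}_b-\mathbb E\hat{\boldsymbol\psi}_b$. Applying (13) to real and imaginary parts gives $\mathbb E\|\boldsymbol\xi_b\|^2\le2J/K$. By (13) again, with probability at least $1-3e^{-u^2/2}$,

$$\Big(\sum_b\|\boldsymbol\xi_b\|^2\Big)^{1/2}\le\sqrt{\frac JK}\,(\sqrt{2M}+u),\qquad \Big|\frac1M\sum_b\mathcal L_b(\boldsymbol\xi_b)\Big|\le u\Gamma\sqrt{\frac J{KM}}.\tag{16}$$

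*Combination.* Lemma 2 and (14)–(16) yield

$$|\hat H(A)-H(A)|\le\frac\epsilon2+\frac{8\Gamma J}K+\Big[\frac{Ck^2(1+\mu)K}n+\Gamma\sqrt J\,\eta+2\Gamma J\eta^2+u\Gamma\sqrt{\frac J{KM}}+\frac{4\Gamma Ju^2}{KM}\Big].\tag{17}$$

There are at most $p^k$ nonempty sets $A$ with $|A|\le k$, so we take $u^2=2\ln(3p^k/\delta)$. The choice of $K$ gives $8\Gamma J/K\le\epsilon/4$. Since $J\le2k^2$, the bracket is at most $\epsilon/4$ once

$$n\ge Ck^5\Gamma^2\epsilon^{-2}\big(\mu+\ln(p/\delta)\big).\tag{18}$$

By (3) and (7), condition (9) implies (18). $\blacksquare$

## Appendix C: Proofs of Theorems 1 and 4

*Proof of Theorem 1.* Since $D\le\beta\kappa^{-2}$, there is $C_0=C_0(\beta)$ with $L\le C_0\ell$ and $k\le C_0D$. The function $x\ln(1+y/x)$ increases in both arguments, so $L\ln(1+k/L)\le C_0\Psi$. As $L\le k$, this also gives $L\le C\Psi$. Further, $\ln k\le C\Psi$ because $\Psi\ge\ln(1+D)$. Hence (10) implies (9).

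Work on the event in Lemma 3. Every value $\hat H(i|A)$ used by the algorithm is then accurate to $2\epsilon$, so each minimization is within $4\epsilon$ of optimal.

Suppose $p\ge k$, and put $\theta=1/(2\beta^2D)\le1/2$. Let $G$ be the value of $G(A)$ at the start of a round. By Lemma 1(a) and (b), the addition produces a value $G'\le(1-2\theta)G+4\epsilon$.

If a removal follows, then $|A\setminus N_i|\ge2\beta^4D$, and Lemma 1(c) gives a new value $G''\le(1+\theta)G'+4\epsilon$. In either case the round ends with a value of at most $(1-\theta)G+10\epsilon$. After $T$ rounds,

$$G(A)\le e^{-\theta T}\ln\beta+10\epsilon/\theta\le\kappa^2/2+\kappa^2/4<\kappa^2 .$$

By Lemma 1(a), $N_i\subseteq A$. This inclusion is immediate if $p<k$.

The difference in step 3 is now within $4\epsilon<\kappa^2/2$ of $G(A\setminus\{j\})$. That quantity is zero for $j\notin N_i$ and at least $\kappa^2$ for $j\in N_i$. Step 3 therefore selects exactly $N_i$. $\blacksquare$

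*Proof of Theorem 4.* Gaussianity was used only in (13) and (14).

The vector $\mathbf Z$ is a linear image of the innovations, and the map is a contraction because $\operatorname{Cov}\mathbf Z\preceq\mathbf I$. The logarithmic Sobolev inequality tensorizes. For 1-Lipschitz functions it gives variance at most $\chi^2$ and the tail bound $e^{-u^2/(2\chi^2)}$ [25, Ch. 5]. We apply this to finitely many innovations and pass to the mean-square limit. Thus (16) holds with both right sides multiplied by $\chi$. The new choice of $K$ absorbs the resulting factor $\chi^2$ in the term $8\Gamma J/K$.

For the bias, write $\mathbf Z_m=\sum_{j,t}\mathbf a_{j,t}\nu_j(t)$. The assumptions give

$$\max_{j,t}\|\mathbf a_{j,t}\|\le\chi\sqrt{2k/n},\qquad \sum_{j,t}\|\mathbf a_{j,t}\|^2\le2k,$$

and the third absolute moments of the innovations are at most $C\chi^3$. Third derivatives of $e^{-s_l\|\mathbf z\|^2/2}$ along unit vectors are bounded by

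$$\big(3|s_l|^2\|\mathbf z\|+|s_l|^3\|\mathbf z\|^3\big)e^{-\operatorname{Re}s_l\|\mathbf z\|^2/2},$$

which is at most an absolute constant by (4).

Replace the innovations one at a time by standard Gaussians, as in Lindeberg's argument. The Taylor terms of order at most two cancel in expectation. The mean therefore changes by at most $C\chi^3\sum_{j,t}\|\mathbf a_{j,t}\|^3\le C\chi^4k^{3/2}/\sqrt n$, and (14) holds with this quantity added to $\eta$. The bracket in (17) is still at most $\epsilon/4$ under (18), with $C=C(\beta,\chi)$. The rest of the proof is unchanged. $\blacksquare$

## Appendix D: Proofs of Theorems 2 and 3

We first construct two models with different graphs whose magnitudes have nearly the same law. Fix integers $r,w\ge1$, and put

$$q=2r-1,\qquad \sigma^2=\frac{\beta-1}4,\qquad \omega=\frac1{8\sigma^2},\qquad \alpha_*=\min\{1,\sqrt{\omega/2}\}.$$

The nodes are a node $0$ and groups $V_1,\dots,V_q$ of $w$ nodes each. Let $\nu_0,\dots,\nu_q$ and $\{\xi_i\}$ be independent standard Gaussians. For $0<\alpha\le\alpha_*$, define

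$$g_0=\sigma(\pm\nu_q-\nu_0),\qquad g_a=\sigma(\nu_{a-1}-\nu_a)\quad(1\le a\le q),$$

$$z_0=\xi_0+\alpha g_0,\qquad z_i=\xi_i+g_a/\sqrt w\quad(i\in V_a).\tag{19}$$

Let $\boldsymbol\Sigma_\pm$ be the covariance of $\mathbf z$. Since $\|\mathbf g\|^2\le4\sigma^2\|\boldsymbol\nu\|^2$, we have $\mathbf I\preceq\boldsymbol\Sigma_\pm\preceq\beta\mathbf I$.

*Lemma 4.* For every $0<\alpha_0\le\alpha_*/2$ there is $\alpha\in[\alpha_0,2\alpha_0]$ with the following properties. The graph of $\boldsymbol\Sigma_+^{-1}$ is complete. The graph of $\boldsymbol\Sigma_-^{-1}$ lacks exactly the edges between $0$ and $V_r$. Every edge of either graph has $|\rho_{ij}|\ge c\,\alpha_0\zeta^r/(r^2w)$. $\bullet$

*Proof.* Write $\boldsymbol\Phi=\boldsymbol\Sigma_\pm^{-1}$. Since $\boldsymbol\Phi\preceq\mathbf I$, it suffices to bound $|\Phi_{ij}|$ from below.

Let $\mathbf T_q$ be the tridiagonal matrix of order $q$ with diagonal entries $\zeta+\zeta^{-1}=2+\sigma^{-2}$ and off-diagonal entries $-1$. Then $\mathbf I+\operatorname{Cov}(g_1,\dots,g_q)=\sigma^2\mathbf T_q$. For $a\le b$, the standard formula for its inverse is

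$$[\mathbf T_q^{-1}]_{ab}=\zeta^{b-a+1}\frac{(1-\zeta^{2a})(1-\zeta^{2(q+1-b)})}{(1-\zeta^2)(1-\zeta^{2(q+1)})}\ge(1-\zeta^2)\zeta^{b-a+1}.\tag{20}$$

Put $\mathbf v^\pm=\mathbf T_q^{-1}(\mathbf e_1\pm\mathbf e_q)$. By reflection, $v^\pm_{2r-a}=\pm v_a^\pm$. In particular $v_r^-=0$, and so the first $r-1$ entries of $\mathbf v^-$ form the vector $\mathbf T_{r-1}^{-1}\mathbf e_1$. By (20), $v_a^+\ge c\zeta^a$ for $a\le r$, and $v_a^-\ge c\zeta^a$ for $a<r$.

The variance of $z_0$ given the other nodes is $1+\alpha^2\varsigma_\pm\le\beta$. Here $\varsigma_\pm\in[0,2\sigma^2]$ is the conditional variance of $g_0$, which does not depend on $\alpha$. Let $\gamma_\pm=\alpha^2/(1+\alpha^2\varsigma_\pm)$. For distinct $i\in V_a$ and $j\in V_b$, block inversion gives

$$\Phi_{0i}=\frac{\alpha v_a^\pm}{(1+\alpha^2\varsigma_\pm)\sqrt w},\qquad w\Phi_{ij}=\sigma^{-2}[\mathbf T_q^{-1}]_{ab}-\mathbf 1\{a=b\}+\gamma_\pm v_a^\pm v_b^\pm .$$

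The claims about node $0$ follow. Three cases remain.

*Case $a=b$.* Let $\mathbf u$ be the normalized indicator of $V_a$. Since $\mathbf I-\boldsymbol\Phi\succeq(\boldsymbol\Sigma_\pm-\mathbf I)/\beta$, we get $-w\Phi_{ij}=\mathbf u^\top(\mathbf I-\boldsymbol\Phi)\mathbf u\ge2\sigma^2/\beta$.

*Case $a<b\le r$ or $r\le a<b$.* Here $v_a^\pm v_b^\pm\ge0$ and $b-a<r$. By (20), $w\Phi_{ij}\ge c\zeta^r$.

*Case $a<r<b$.* Put $X=\sigma^{-2}[\mathbf T_q^{-1}]_{ab}$ and $Y=|v_a^\pm v_b^\pm|$. Neither depends on $\alpha$, and $XY\ge c\zeta^{2r}$. For the plus sign,

$$w\Phi_{ij}=X+\gamma_+Y\ge\sqrt{\gamma_+XY}\ge c\alpha_0\zeta^r .$$

For the minus sign we must avoid cancellation in $X-\gamma_-Y$. As $\alpha$ ranges over $[\alpha_0,2\alpha_0]$, $\gamma_-$ takes every value in $[\alpha_0^2,2\alpha_0^2]$, because $\alpha^2\varsigma_-\le1/8$. There are only $(r-1)^2$ ratios $X/Y$. We can therefore choose $\alpha$ so that $\gamma_-$ lies in this interval at distance at least $\alpha_0^2/(2r^2)$ from all of them.

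Then $\gamma_-Y\le4r^2|X-\gamma_-Y|$, and consequently $X\le5r^2|X-\gamma_-Y|$. Hence

$$w|\Phi_{ij}|=|X-\gamma_-Y|\ge\frac{\sqrt{\gamma_-XY}}{5r^2}\ge\frac{c\alpha_0\zeta^r}{r^2}.\quad\blacksquare$$

Let $\Pi_\pm$ be the law of $(|z_i|)_i$ when $\mathbf z\sim\mathcal N_c(\mathbf 0,\boldsymbol\Sigma_\pm)$, and let $\mathsf h^2=\int(\sqrt{d\Pi_+}-\sqrt{d\Pi_-})^2$.

*Lemma 5.* $\mathsf h^2\le C^r\big(\alpha^4w^{-q}+\mathbf 1\{\beta>5/4\}\,e^{-\omega w}\big)$. $\bullet$

*Proof.* Use (19) with standard proper complex Gaussians. Let $\Pi_0$ be the law of the magnitudes when $\mathbf g=\mathbf 0$. All densities and $L^1$, $L^2$ norms below are relative to $\Pi_0$.

*One node.* The density of $|\xi+u|$ relative to that of $|\xi|$, evaluated at $y$, is the average over a uniform angle $\phi$ of $\exp(2|u|y\cos\phi-|u|^2)$. It is at least $e^{-|u|^2}$. Averaging over two angles and using $\mathbb E\,e^{2\operatorname{Re}(\bar a\xi)}=e^{|a|^2}$ shows that its second moment is $I_0(2|u|^2)$, where

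$$I_0(2x)=\frac1{2\pi}\int_0^{2\pi}e^{2x\cos\phi}d\phi=\sum_{j\ge0}\frac{x^{2j}}{(j!)^2}\le e^{\min\{x^2,\,2x\}}\quad(x\ge0).\tag{21}$$

Let $\Lambda_a$ be the conditional density of the magnitudes in group $a$ given $\mathbf g$, counting node $0$ as group $0$. It depends on $\mathbf g$ only through $|g_a|$. By Jensen's inequality, the densities of $\Pi_\pm$ satisfy

$$\pi_\pm=\mathbb E_\pm\prod_{a=0}^q\Lambda_a\ge\mathbb E_\pm e^{-\|\mathbf g\|^2}\ge e^{-(\beta-1)r}.\tag{22}$$

*Cancellation.* For each $a$, the law of $(|g_b|)_{b\ne a}$ is the same for both signs. This is clear for $a=0$. For $a\ge1$, it follows by negating $\nu_a,\dots,\nu_q$. When we expand $\prod_a(1+(\Lambda_a-1))$, every term but one therefore cancels in the difference:

$$\pi_+-\pi_-=(\mathbb E_+-\mathbb E_-)\prod_{a=0}^q(\Lambda_a-1).\tag{23}$$

*Size of the remaining term.* Let $E$ be the event $\{\|\mathbf g\|^2>\omega w\}$ if $\beta>5/4$. If $\beta\le5/4$, so that $\omega\ge2$, let $E$ be empty. Put $y_a=|g_a|^2$. Outside $E$ we have $\min\{y_a^2/w,2y_a\}\le\omega y_a$. Using (21), $e^x-1\le xe^x$ and $2\alpha^2\le\omega$, we obtain, outside $E$ and for $a\ge1$,

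$$\|\Lambda_a-1\|_2^2=I_0(2y_a/w)^w-1\le\frac{y_a^2}we^{\omega y_a}\le\frac{e^{2\omega y_a}}{\omega^2w},$$

$$\|\Lambda_0-1\|_2^2=I_0(2\alpha^2y_0)-1\le\alpha^4y_0^2e^{\omega y_0}\le\frac{\alpha^4e^{2\omega y_0}}{\omega^2}.$$

Also, $\mathbb E_\pm e^{\omega\|\mathbf g\|^2}\le\mathbb E\,e^{\|\boldsymbol\nu\|^2/2}=4^r$.

Split (23) as $\Delta_1+\Delta_2$, the contributions of $E^c$ and $E$. The groups are independent under $\Pi_0$, so Minkowski's inequality gives

$$\|\Delta_1\|_2\le2\alpha^2w^{-q/2}(4/\omega^2)^r .$$

If $\beta\le5/4$, then $\Delta_2=0$. Otherwise $\|\Lambda_a-1\|_1\le2$ and Markov's inequality give $\|\Delta_2\|_1\le2\cdot16^re^{-\omega w}$. Finally,

$$(\sqrt{\pi_+}-\sqrt{\pi_-})^2\le\min\Big\{\frac{(\pi_+-\pi_-)^2}{\pi_+},\,|\pi_+-\pi_-|\Big\}\le\frac{4\Delta_1^2}{\pi_+}+2|\Delta_2| .$$

Integrating and using (22) proves the lemma. $\blacksquare$

*Lemma 6.* There are $c_*>0$ and $C_*\ge2$, depending only on $\beta$, with the following property. Suppose that $(2r-1)w\le D\le\sqrt p-1$, that $\kappa r^2w\le c_*\zeta^r$, and that

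$$\Upsilon:=C_*^r\big(\kappa^4w^{5-2r}+\mathbf 1\{\beta>5/4\}e^{-\omega w}\big)\le1 .$$

If $n\le\ln p/(4\Upsilon)$, then the conclusion of Theorem 2 holds. $\bullet$

*Proof.* In Lemma 4 take $\alpha_0=\kappa r^2w/(c\zeta^r)$, with the constant $c$ of that lemma. This is admissible if $c_*$ is small. Every edge then has strength at least $\kappa$, and Lemma 5 gives $\mathsf h^2\le\Upsilon$ if $C_*$ is large.

Form $p'=\lfloor p/(D+1)\rfloor\ge\sqrt p/2$ independent blocks with covariances $\boldsymbol\Sigma_\pm/\beta$, choosing the signs independently and uniformly. Let the remaining nodes be isolated with variance one, and let $\mathbf x(t)$ be i.i.d. in time. Each resulting process satisfies (A1)–(A3), and its graph determines all the signs.

For these processes, the DFT vectors at the $N\le n/2$ observed frequencies are exactly i.i.d. proper complex Gaussian. Up to scale, each block thus supplies $N$ independent samples from $\Pi_+$ or $\Pi_-$.

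Le Cam's inequality [26, Lemma 2.3] states that $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$. The Bayes error for one sign is therefore at least

$$\tfrac14(1-\mathsf h^2/2)^{2N}\ge\tfrac14e^{-n\Upsilon}\ge\tfrac14p^{-1/4}.$$

The posterior factors over the blocks. The average probability of finding all the signs is thus at most $(1-p^{-1/4}/4)^{p'}\le\exp(-p^{1/4}/8)$. For some choice of signs, the success probability is no larger than this average. $\blacksquare$

*Proof of Theorem 2.* Take $\kappa_0\le1/\beta$, so that $D\le\kappa^{-3}$. Decreasing $\beta$ shrinks the model class, so we may apply Lemma 6 with $\beta$ replaced by $\min\{\beta,5/4\}$. The exponential term in $\Upsilon$ is then absent. Let $w_0=\lceil C_*^2\rceil$.

If $D<10w_0$, take $r=w=1$. For small $\kappa_0$, Lemma 6 applies with $\Upsilon=C_*\kappa^4$. Since $\Psi\le D$ is bounded, (11) suffices for small $c$.

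If $D\ge10w_0$, put $a=1/(4+4\ln(1/\zeta))$ and

$$r=\Big\lfloor\min\Big\{a\ell,\frac D{2w_0}\Big\}\Big\rfloor,\qquad w=\Big\lfloor\min\Big\{\frac D{2r},\kappa^{-1/2}\Big\}\Big\rfloor .$$

For small $\kappa_0$ we have $r\ge5$ and $w\ge w_0$. Moreover $r^2\zeta^{-r}\le(e/\zeta)^r\le\kappa^{-1/4}$, so $\kappa r^2w\zeta^{-r}\le\kappa^{1/4}\le c_*$. Lemma 6 applies, with

$$\Upsilon\le\kappa^4C_*^rw^{-r}\le\kappa^4w^{-r/2}.$$

It remains to show that $r\ln w\ge c\Psi$. If $r=\lfloor D/(2w_0)\rfloor$, then $\Psi\le D\le4w_0r$, which is enough. Otherwise $r\ge a\ell/2$ and $2w\ge\min\{D/\ell,D^{1/6}\}$. It follows that $1+D/\ell\le1+(2w)^6\le w^{13}$, and hence $\Psi\le(26/a)\,r\ln w$. $\blacksquare$

*Proof of Theorem 3.* Since $\ln D=o(\ell)$, (3) gives $L\le(2+o(1))\ell/\ln(1/\zeta)$. The proof of Theorem 1 shows that (9), with $\delta=1/2$, suffices for recovery. Therefore

$$\ln\frac{n^*}{\ln p}\le L\ln(Ck)+9\ln k+4\ell+O(1)\le(2+o(1))\frac{\ell\ln D}{\ln(1/\zeta)}.$$

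For the lower bound, apply Lemma 6 with the given $\beta$ and

$$r=\Big\lfloor\frac{\ell-2\ln D}{\ln(1/\zeta)}\Big\rfloor,\qquad w=\Big\lfloor\frac D{2r}\Big\rfloor .$$

The assumptions give $r\sim\ell/\ln(1/\zeta)\to\infty$, $r=D^{o(1)}$ and $w=D^{1-o(1)}$. Since $\zeta^r\ge\kappa D^2$ and $r^2w\le rD=o(D^2)$, the condition $\kappa r^2w\le c_*\zeta^r$ eventually holds.

Also $r\ln w=o(w)$, so eventually $\Upsilon\le2C_*^rw^{5-2r}\le1$. Lemma 6 now gives $n^*>\ln p/(4\Upsilon)$, and so

$$\ln\frac{n^*}{\ln p}\ge(2r-5)\ln w-O(r)=(2+o(1))\frac{\ell\ln D}{\ln(1/\zeta)}.\quad\blacksquare$$
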